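# Tracking a faint unknown object: an optimal fast algorithm for traces and a computational gap for videos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seismic records, ultrasonic scans and videos show one structure many times, each time at a slightly different position and in a slightly different form. Under strong noise no two measurements can be aligned with each other, so many have to be compared at once. The ORKA algorithm of Bossmann and Ma compares $K$ consecutive measurements at a cost exponential in $K$.

We study when this cost can be avoided, for a broadband object on an arbitrary Lipschitz path. Let $\theta$ be the signal-to-noise ratio of the cross-correlation of two of the $N$ measurements. We show that ORKA needs $K\gtrsim1/\theta$, and that no method recovers the path below $\theta=4\log N/N$. For one-dimensional measurements, we reach this limit, including its constant, in almost linear time.

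For videos, our algorithm succeeds when $\theta\ge\log N/\sqrt N$. We prove a lower bound for polynomial tests that matches this up to logarithmic factors. Below the threshold, the required degree is at least about $1/\theta$, which is the exponent in the runtime of ORKA.

## 1. Introduction

A standard way to suppress noise is to record a signal several times and to average. If the signal moves between the recordings, its movement has to be found first. This is hardest when averaging is needed most, because the form of the signal is unknown and no single recording reveals it.

Bossmann and Ma [1] describe such data $\mathbf D=(D_1,\dots,D_N)$ by an object that has form $U_k$ and position $\lambda_k$ in the $k$-th measurement. With the shift operator $J^y$, they minimize

$$\sum_{k=1}^N\|D_k-J^{\lambda_k}U_k\|_2^2+\mu\sum_{k=1}^{N-1}\|U_k-U_{k+1}\|_2^2\quad\text{s.t.}\quad\|\lambda_k-\lambda_{k+1}\|_\infty\le C. \tag{1}$$

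For a known path $\lambda$ this is a convex quadratic problem, so the difficulty lies in finding $\lambda$. Their algorithm ORKA uses the correlations between measurements that are at most $K$ apart. For $d$-dimensional measurements its cost grows like $(2C+1)^{dK}$. Their video experiments use only $K=3$ and $K=4$. The multiresolution variants [2, 3] reduce the dependence on $C$, but remain exponential in $K$.

This leaves two basic questions. How faint can an object be if its true movement is to be found? Is exponential time needed to find it?

We study both questions for objects whose energy is spread over all frequencies. Let each measurement have $M$ samples, unit noise variance per sample, and object energy about $s$. The cross-correlation of two measurements has a peak of height $s$ in noise of variance $M$, so the relevant quantity is

$$\theta=s^2/M .$$

For $\theta\ll1$, two measurements cannot be aligned. In the model of Section 3 we prove the following.

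1. No method recovers the path if $\theta\le(4-\eta)\log N/N$, for any fixed $\eta>0$ (Theorem 3).
2. ORKA succeeds if $K\theta\ge64\log N$, and it fails if $K\theta\to0$ (Theorem 4).
3. For $d=1$, an algorithm with runtime $O(MN\log M)$ recovers every Lipschitz path exactly if $\theta\ge(4+\eta)\log N/N$. For $d=2$ it does so if $\theta\ge\log N/\sqrt N$ (Theorem 9).
4. For $d=2$ and $\theta$ slightly below $1/\sqrt N$, no polynomial of degree up to about $1/\theta$ distinguishes one moving object from a succession of unrelated objects (Theorem 16). Any method that recovers the path solves this testing problem.

For example, let $\theta=N^{-3/4}$. ORKA then needs time $\exp(N^{3/4+o(1)})$. On one-dimensional traces our algorithm takes almost linear time. On videos, item 4 indicates that the exponent of ORKA cannot be improved.

A scaling argument explains the role of the dimension. Suppose the path is known up to $w$ samples. It is nearly constant at this resolution over about $w$ measurements. Comparing these with all other measurements involves $wN$ pairs, and the correlation peak is smeared over $w^d$ lags. The resulting signal-to-noise ratio is $N\theta w^{1-d}$. For $d=1$ it does not depend on $w$, so the resolution can be refined step by step.

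For $d=2$ the ratio is too small at coarse scales. We repair this by summing very noisy estimates of the single steps. The remaining error is diffusive, so that $\theta w^2$ measurements can be grouped. The ratio becomes $N\theta^2$ at every scale.

Earlier limits for multi-image alignment include the estimation bounds of [4]. Multi-reference alignment [5, 6, 7] concerns unconstrained shifts, and [8] treats Markovian shifts with the aim of estimating the signal. Closest to our sharp threshold are those of Ndaoud [9] for two Gaussian clusters and of Xie and Huo [10] for a fixed finite group of transformations. Our last step adapts their leave-one-out refinement. In our problem the number of positions is unbounded, and the main task is to find a starting point. Paths of *known* targets are studied in [11, 12].

Proceeding from low to high frequencies is a classical idea in seismic inversion and alignment [13, 14], and is also used in [2]. Our lower bound belongs to the low-degree method [15, 16], which has been applied to synchronization in [17] and to pairs of structured distributions in [18]. It uses unpredictable paths in the sense of [19], as does [11]. We are not aware of earlier recovery thresholds for the model of [1], or of an earlier separation between $d=1$ and $d=2$ for it.

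Section 2 fixes the notation. Section 3 introduces the model and proves the limits for arbitrary methods and for ORKA. Section 4 develops the algorithm, and Section 5 proves the lower bound for videos.

## 2. Notations and preliminaries

A measurement is a real function on $\mathbb Z_m^d$, where $d\in\{1,2\}$ and $M=m^d$. Shifts are periodic, $(J^yf)(x)=f(x-y)$. We use the unitary Fourier transform

$$\hat f(\omega)=M^{-1/2}\sum_xf(x)e^{-i\omega\cdot x},\qquad\omega\in\tfrac{2\pi}m\mathbb Z^d\cap(-\pi,\pi]^d .$$

For a symmetric set $\Omega$ of frequencies, let $\Pi_\Omega$ be the corresponding projection, and put

$$G^\Omega_{jk}(y)=\langle J^y\Pi_\Omega D_j,D_k\rangle .$$

We omit $\Omega$ if it contains all frequencies. The unit vectors of $\mathbb R^d$ are $\mathbf e_l$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The letter $c$ denotes positive constants that may change from line to line.

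A *path* is a sequence $\lambda\in(\mathbb Z^d)^N$ with $\lambda_1=0$ and $\|\lambda_{k+1}-\lambda_k\|_\infty\le C$, where $C\ge1$ is an integer. ORKA returns a path $\nu$ that maximizes

$$\tau_K(\nu)=\sum_{0<k-j\le K}w_{jk}\,G_{jk}(\nu_k-\nu_j). \tag{2}$$

The weights $w_{jk}>0$ are the entries of $(\mathbf I+\mu\mathbf T)^{-1}$, with the second difference matrix $\mathbf T$ of [1]. For $\mu=\infty$ they are all equal, and we scale them to $1$. In that case we write $\tau=\tau_{N-1}$.

We use the following form of the inequality of Laurent and Massart [20].

**Lemma 1.** *Let $X$ be a centered Gaussian vector whose covariance has norm at most $v$, and let $\mathbf A$ be symmetric. For $t>0$,*

$$\Pr\big\{X^T\mathbf AX-\mathbb EX^T\mathbf AX>2v\big(\|\mathbf A\|_F\sqrt t+\|\mathbf A\|t\big)\big\}\le e^{-t}.$$

*Proof.* After diagonalization the centered form is $\sum a_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$, $\|a\|_2\le v\|\mathbf A\|_F$ and $\|a\|_\infty\le v\|\mathbf A\|$. Apply the Chernoff bound, using $\log\mathbb Ee^{u(\zeta^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$. ∎

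Whenever we apply the lemma, $\mathbf A$ denotes the symmetric matrix of the quadratic form at hand.

## 3. Model and recovery problem

We observe

$$D_k=J^{\lambda_k}U_k+Z_k,\qquad k=1,\dots,N,$$

where $\lambda$ is an arbitrary unknown path. The samples of the $Z_k$ are independent standard normal variables, independent of the object.

**Definition 2.** Let $s>0$ and $\kappa\ge1$. An *$(s,\kappa)$-object* is a centered Gaussian family $U_1,\dots,U_N$ with

$$\mathbb E\,U_j(x)U_k(x')=\frac{\rho(|j-k|)}M\sum_\omega\sigma(\omega)\cos(\omega\cdot(x-x')),$$

where $\sigma$ is even, $\rho(0)=1$, and

$$s/M\le\rho(h)\sigma(\omega)\le\kappa s/M\qquad\text{for all }0\le h<N\text{ and all }\omega .$$

The power spectrum $\sigma$ and the function $\rho$ are unknown. The object may deform, as long as its forms stay correlated. For $\kappa=1$ we obtain the *rigid white object* $U_k=u\sim\mathcal N(0,\frac sM\mathbf I)$, which is an $(s,\kappa)$-object for every $\kappa$. Deterministic objects are discussed in Remark 10.

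Throughout, $C$ and $\kappa$ are fixed, $N\to\infty$, and

$$\frac m{N\log N}\to\infty,\qquad\frac{Ns}M\to0. \tag{3}$$

The first condition keeps the movement small compared with the size of a measurement. The second says that the object is faint. It holds automatically at the thresholds in items 1 and 3 above, and it can always be enforced by adding noise and rescaling. "With high probability" means with probability tending to one, uniformly over paths and objects.

We record three properties of the model. First, the Fourier coefficients of the data at different pairs $\{\omega,-\omega\}$ are independent. Second, the covariance of $\mathbf D$ has norm at most $1+\kappa Ns/M$, so Lemma 1 applies with $v=1+o(1)$. Third, with $a_\Omega(y)=\sum_{\omega\in\Omega}\sigma(\omega)\cos(\omega\cdot y)$,

$$\mathbb EG^\Omega_{jk}(y)=\rho(|j-k|)\,a_\Omega(\lambda_k-\lambda_j-y)+1_{j=k}\sum_{\omega\in\Omega}\cos(\omega\cdot y). \tag{4}$$

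Here $|a_\Omega|\le\kappa s$. For $y\not\equiv0$ modulo $m$ we have $\sum_\omega\cos(\omega\cdot y)=0$, and therefore

$$\rho(h)\big(a_\Omega(0)-a_\Omega(y)\big)\ge s\,(1-2|\Omega^c|/M). \tag{5}$$

By (3), the positions and lags of paths are distinct modulo $m$ whenever they are distinct.

We begin with the limit that holds regardless of runtime.

**Theorem 3.** *Fix $\eta\in(0,4)$, and let $\theta\le(4-\eta)\log N/N$. For the rigid white object, every estimator satisfies $\min_\lambda\Pr\{\hat\lambda=\lambda\}\to0$.*

*Proof.* Since an estimator may add noise, we can assume equality. Let $S\subset\{2,\dots,N\}$ have $n=\lfloor N/\log N\rfloor$ elements. Choose $\lambda_k\in\{0,\mathbf e_1\}$ independently and uniformly for $k\in S$, and put $\lambda_k=0$ otherwise.

The best estimator for this prior maximizes the likelihood. The likelihood of $\nu$ is an increasing function of $\|\sum_kJ^{-\nu_k}D_k\|_2$, and hence of $\tau(\nu)$. It thus suffices to show that, with high probability, switching some $\lambda_k$ increases $\tau$.

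Write $X_k=J^{-\lambda_k}D_k=u+Z_k'$. Switching $\lambda_k$ changes $\tau$ by

$$\sum_{j\ne k}\langle X_j,(J^{\pm\mathbf e_1}-\mathbf I)X_k\rangle .$$

By Lemma 1, the terms with $j\in S$ contribute $O(ns+\sqrt{nM\log N})=o(Ns)$, simultaneously for all $k\in S$.

For the other terms, condition on $\lambda$, $u$ and $v=\sum_{j\notin S}X_j$. Their sums, for $k\in S$, are then independent normal variables. With high probability their means and variances are

$$\langle v,(J^{\pm\mathbf e_1}-\mathbf I)u\rangle=-(1+o(1))Ns,\qquad\|(J^{\mp\mathbf e_1}-\mathbf I)v\|_2^2=(2+o(1))NM .$$

Each therefore exceeds the error $o(Ns)$ with probability $\exp(-(1+o(1))N\theta/4)=N^{-1+\eta/4+o(1)}$. With high probability at least one of the $n$ variables does. ∎

Next we determine the window that ORKA needs.

**Theorem 4.** *(a) If $K<N$ and $K\theta\ge64\log N$, then ORKA with $\mu=\infty$ returns $\lambda$ with high probability.*

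*(b) If $K=o(N)$ and $K\theta\to0$, then for every $\mu\in(0,\infty]$ ORKA fails with high probability on the rigid white object with $\lambda=0$.*

*Proof.* (a) Let $\nu$ be a path. Call a pair $\{j,k\}$ with $|j-k|\le K$ wrong if $\nu_k-\nu_j\ne\lambda_k-\lambda_j$. Suppose there are $n$ wrong pairs, of which $\ell\ge1$ have the form $\{k,k+1\}$. In the latter case, every index within distance $K$ of both $k$ and $k+1$ forms a wrong pair with one of them. There are at least $K$ such indices, and each pair is counted at most four times. Hence $n\ge K\ell/4$.

By (4) and (5), the form $\tau_K(\nu)-\tau_K(\lambda)$ has mean at most $-ns$. Moreover, $\|\mathbf A\|_F^2\le nM$ and $\|\mathbf A\|\le2K$. For $t=3\ell\log N$, the deviation in Lemma 1 is at most

$$(1+o(1))\,n\big(\sqrt{48M\log N/K}+48\log N\big)<ns,$$

because $s^2\ge64M\log N/K$ and, by (3), $\log N=o(s)$. There are at most $(N(2C+1)^d)^\ell\le N^{2\ell}$ paths for each $\ell$. A union bound proves the claim.

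(b) Fix $n$, and choose $n$ indices $k\ge2$ at mutual distances greater than $K$. Moving $\lambda_k$ alone to $\mathbf e_1$ changes $\tau_K$ by a positive multiple of

$$\langle(J^{\mathbf e_1}-\mathbf I)v_k,\,u+Z_k\rangle .$$

Here $v_k$ is a combination of at most $2K$ other measurements, with a coefficient vector of Euclidean norm one. Given $u$ and the $v_k$, these are independent normal variables. With high probability their variances are at least $M$. Their means are $O(\sqrt Ks+\sqrt s)=o(\sqrt M)$ in probability. Thus $\lambda$ maximizes $\tau_K$ with probability at most $2^{-n}+o(1)$, and $n$ was arbitrary. ∎

## 4. Fast tracking: algorithm and theory

The algorithm has three steps. It computes a rough guide, refines the guide until most positions are correct, and then corrects the remaining positions. We fix a small constant $\varepsilon>0$ and split the frequencies into

$$\Omega_{\rm low}=\{\|\omega\|_\infty\le4\varepsilon\},\quad\Omega_{\rm mid}=\{4\varepsilon<\|\omega\|_\infty\le8\varepsilon\},\quad\Omega_{\rm high}=\{\|\omega\|_\infty>8\varepsilon\}.$$

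Each step uses one of these sets, so the three steps work on independent data.

### 4.1 The guide

**Definition 5.** A sequence $g\in(\mathbb R^d)^N$ is an *$H$-guide* if

$$\|(\lambda_k-g_k)-(\lambda_j-g_j)\|_\infty^d\le H|k-j|\qquad\text{for all }j,k .$$

For $d=1$ the zero sequence is a $C$-guide. For $d=2$ it is only a $C^2N$-guide, and we construct a better one from neighboring measurements.

Let $\mathcal Y=\{-C,\dots,C\}^2$ be the set of possible steps. Define the vectors $\mathbf v_k=(G^{\rm mid}_{k,k+1}(y))_{y\in\mathcal Y}$ and the matrix

$$\hat{\mathbf B}_{yy'}=\frac1N\sum_kG^{\rm mid}_{kk}(y-y')-\sum_{\omega\in\Omega_{\rm mid}}\cos(\omega\cdot(y-y')),\qquad y,y'\in\mathcal Y .$$

Then put

$$\mathbf q_k=\hat{\mathbf B}^{-1}\mathbf v_k,\qquad\hat\rho=\frac1{N-1}\sum_{k<N}\sum_y\mathbf q_k(y),\qquad g_k=\frac1{\hat\rho}\sum_{j<k}\sum_y\mathbf q_j(y)\,y . \tag{6}$$

**Lemma 6.** *Let $d=2$ and $\theta\ge\log N/\sqrt N$. With high probability, (6) is a $c_1\sqrt N$-guide, where $c_1\ge1$ depends only on $C,\kappa,\varepsilon$.*

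*Proof.* Let $\mathbf B_{yy'}=a_{\rm mid}(y-y')$. For a real vector $\mathbf z$,

$$\mathbf z^T\mathbf B\mathbf z\ge\frac sM\sum_{\omega\in\Omega_{\rm mid}}\Big|\sum_y\mathbf z(y)e^{i\omega\cdot y}\Big|^2\ge cs\|\mathbf z\|_2^2 .$$

The last inequality holds because the Riemann sums converge to an integral over a fixed open set, on which the exponentials are linearly independent.

Put $\beta=\sqrt{\log N/\theta}\le N^{1/4}$. A sum of $G^{\rm mid}_{kk}(y)$ or $G^{\rm mid}_{k,k+1}(y)$ over an interval of $h$ indices has $\|\mathbf A\|_F\le\sqrt{hM}$ and $\|\mathbf A\|\le1$. We need $O(N^2)$ such sums. By Lemma 1, with high probability all of them are within $O(s\beta\sqrt h)$ of their means. By (4) we get in particular $\hat{\mathbf B}^{-1}\mathbf B=\mathbf I+O(\beta/\sqrt N)$.

Let $I$ be an interval of $h$ steps, and let $\mathbf n_I(y)$ count the steps in $I$ that equal $y$. Again by (4), the mean of $\sum_{k\in I}\mathbf v_k$ is $\rho(1)\mathbf B\mathbf n_I$. Hence

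$$\sum_{k\in I}\mathbf q_k=\rho(1)\mathbf n_I+O(h\beta/\sqrt N+\beta\sqrt h)=\rho(1)\mathbf n_I+O(\beta\sqrt h).$$

Taking all steps gives $\hat\rho=\rho(1)+O(\beta/\sqrt N)$, and we have $\rho(1)\ge1/\kappa$. The increments of $g$ and $\lambda$ over $I$ therefore differ by $O(\beta\sqrt h)$. Since $\beta^2\le\sqrt N$, this is the claim. ∎

### 4.2 Refinement

Given an $H$-guide, we start with the estimate $\xi=g$ and improve it in stages. Put

$$\gamma=1-\frac1{4\kappa},\qquad w_i=\gamma^i(HN)^{1/d}.$$

There is one stage for each $i\ge0$ with $w_i\ge1/2$. The number $w_i$ bounds the uncertainty before stage $i$.

Let $n_i$ be the least integer with $2^{-n_i}\le(\varepsilon\gamma^i)^d$. The *cells* of stage $i$ are the nonempty level sets of $k\mapsto\lfloor2^{n_i}(k-1)/N\rfloor$. They refine the cells of earlier stages. Each cell $B$ satisfies

$$\frac{(\varepsilon w_i)^d}{4H}\le|B|\le\varepsilon N+1,\qquad H|j-k|\le(\varepsilon w_i)^d\quad(j,k\in B). \tag{7}$$

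Stage $i$ uses the frequency cubes

$$\Omega_{il}=\{\omega:\|\omega-(\varepsilon/w_i)\mathbf e_l\|_\infty\le\varepsilon^2/w_i\},\qquad l=1,\dots,d .$$

For small $\varepsilon$, all these cubes and their negatives are disjoint subsets of $\Omega_{\rm low}$.

With $Y_k(\omega)=e^{i\omega\cdot\xi_k}\hat D_k(\omega)$, we correlate each cell with the rest of the data:

$$V_{Bl}=\sum_{\omega\in\Omega_{il}}\Big(\sum_{j\notin B}Y_j(\omega)\Big)\overline{\Big(\sum_{k\in B}Y_k(\omega)\Big)} . \tag{8}$$

We then update all cells simultaneously by

$$\xi_k\leftarrow\xi_k+\frac{w_i}\varepsilon\sum_l\arg(V_{Bl})\,\mathbf e_l\qquad(k\in B). \tag{9}$$

After the last stage, $\tilde\lambda_k$ is $\xi_k-\xi_1$ rounded to the nearest lattice point.

**Lemma 7.** *Let $\varepsilon$ be small enough in terms of $\kappa$. Let $g$ be an $H$-guide that is independent of the data on $\Omega_{\rm low}$. Suppose that $H\ge1$, $(HN)^{1/d}=O(N)$, and $N\theta/H\ge c_0\log N$ for some fixed $c_0>0$. Then, with high probability, $\tilde\lambda_k=\lambda_k$ for all but $o(N)$ indices.*

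*Proof.* We first control the noise. Fix a stage, write $w=w_i$, and condition on the guide and on the frequencies of earlier stages. The errors $\delta_k=\lambda_k-\xi_k$ are then fixed, and

$$\mathbb EV_{Bl}=\sum_{\omega\in\Omega_{il}}\sum_{j\notin B}\sum_{k\in B}\rho(|j-k|)\sigma(\omega)\,e^{i\omega\cdot(\delta_k-\delta_j)} . \tag{10}$$

Let $\Sigma_{Bl}$ be the same sum without the exponentials. Then $\Sigma_{Bl}\ge\frac s{2M}|\Omega_{il}||B|N$. Call $B$ *noisy* if $|V_{Bl}-\mathbb EV_{Bl}|>\varepsilon^2\Sigma_{Bl}$ for some $l$.

The real and imaginary parts of $V_{Bl}$ are quadratic forms of norm at most $\sqrt{|B|N}$ and rank at most $4|\Omega_{il}|$. Take $t=c(s/M)^2|\Omega_{il}||B|N$ with a small $c$. Then

$$\|\mathbf A\|_F\sqrt t+\|\mathbf A\|t\le\Big(2\sqrt c+c\,\frac{Ns}M\Big)\frac sM|\Omega_{il}||B|N .$$

So $B$ is noisy with probability at most $4de^{-t}$, whatever the current errors are. Since $w=o(m)$, we have $|\Omega_{il}|\ge cM/w^d$. Together with (7) this gives $t\ge cN\theta/H\ge c\log N$.

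Call an index *bad* once it has belonged to a noisy cell, and *good* until then. There are $O(\log N)$ stages, so each index ends up bad with probability at most $N^{-c}$. By Markov's inequality, with high probability only $o(N)$ indices ever become bad, and the index $1$ stays good. We work on this event.

We claim that before stage $i$,

$$\|\delta_j-\delta_k\|_\infty\le w_i\qquad\text{for all good }j,k . \tag{11}$$

For $i=0$ this follows from Definition 5. Assume (11) at stage $i$. All earlier updates are constant on the current cells. Hence, by (7), $\delta$ varies by at most $\varepsilon w$ within a cell. Also, each cell is entirely good or entirely bad.

Let $B$ be good and not noisy. In the rest of the proof, implied constants depend only on $\kappa$. For good $j$, $k\in B$ and $\omega\in\Omega_{il}$,

$$e^{i\omega\cdot(\delta_k-\delta_j)}=1+i\frac\varepsilon w(\delta_k-\delta_j)\cdot\mathbf e_l+O(\varepsilon^2).$$

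The bad indices carry a fraction $o(1)$ of the weight in (10). Thus, for every $k\in B$,

$$\frac{V_{Bl}}{\Sigma_{Bl}}=1+i\frac\varepsilon w\Big(\delta_k-\sum_jp^B_j\delta_j\Big)\cdot\mathbf e_l+O(\varepsilon^2).$$

Here $p^B$ is the probability vector on the good indices outside $B$ that is proportional to $\sum_{k\in B}\rho(|j-k|)$. Its entries are at least $1/(\kappa N)$. After the update (9), the error on $B$ is

$$\sum_jp^B_j\delta_j+O(\varepsilon w).$$

At least $N/2$ good indices lie outside any two cells. Any two of the vectors $p^B$ therefore have common mass at least $1/(2\kappa)$. By (11), the new errors of good indices differ by at most $(1-\frac1{2\kappa}+O(\varepsilon))w\le\gamma w$. This proves the claim.

After the last stage, $\|\xi_k-\xi_1-\lambda_k\|_\infty=\|\delta_k-\delta_1\|_\infty<1/2$ for all good $k$. ∎

### 4.3 Exact recovery

Finally, we match each measurement with the aligned sum of all the others. Put

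$$\Phi_k(y)=\sum_{j\ne k}G^{\rm high}_{jk}(y-\tilde\lambda_j),\qquad\hat\lambda=\arg\max_{\nu\text{ path}}\sum_k\Phi_k(\nu_k). \tag{12}$$

Each term depends on a single position. Thus (12) is a longest path problem on a directed acyclic graph with $O(MN)$ edges.

**Lemma 8.** *Let $\theta\ge(4+\eta)\log N/N$, and let $\varepsilon$ be small enough in terms of $\eta$. Suppose $\tilde\lambda$ is independent of the data on $\Omega_{\rm high}$ and has $o(N)$ wrong entries. Then $\hat\lambda=\lambda$ with high probability.*

*Proof.* Condition on $\tilde\lambda$. If $\hat\lambda\ne\lambda$, let $I$ be a maximal interval on which they differ. Exchanging $\hat\lambda$ and $\lambda$ on $I$ produces two paths. By the optimality of $\hat\lambda$, there is thus a path $\nu$ that differs from $\lambda$ exactly on $I$ and satisfies

$$\Delta(\nu)=\sum_{k\in I}\big(\Phi_k(\nu_k)-\Phi_k(\lambda_k)\big)\ge0 .$$

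There are at most $N(2C+1)^{dh}$ candidates $\nu$ with $|I|=h$. Fix one. By (4) and (5),

$$\mathbb E\Delta(\nu)\le-(1-O(\varepsilon)-o(1))\,hNs .$$

We have $\Delta(\nu)=\sum_{k\in I}\sum_{j\ne k}\langle\mathbf E_{kj}D_j,D_k\rangle$ with $\mathbf E_{kj}=\Pi_{\rm high}J^{-\tilde\lambda_j}(J^{\nu_k}-J^{\lambda_k})$. These matrices satisfy $\|\mathbf E_{kj}\|\le2$ and $\|\mathbf E_{kj}\|_F^2\le2M$. After symmetrization,

$$\|\mathbf A\|\le2\sqrt{hN},\qquad\|\mathbf A\|_F^2\le Mh(N-h)+2Mh^2=Mh(N+h).$$

Take $t=\log N+\log\log N+h(1+d\log(2C+1))$. Uniformly in $1\le h\le N$, we have $t=o(M)$ and $(N+h)t\le(1+o(1))Nh\log N$. The deviation in Lemma 1 is therefore at most

$$(2+o(1))\,h\sqrt{MN\log N}\le\frac{2+o(1)}{\sqrt{4+\eta}}\,hNs .$$

For small $\varepsilon$ this is less than $|\mathbb E\Delta(\nu)|$. The failure probability is at most $\sum_hN(2C+1)^{dh}e^{-t}\le1/\log N$. ∎

We collect the three steps.

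> **Algorithm 1.**
> *Data:* measurements $\mathbf D$ and parameters $C,\kappa,\varepsilon$. *Result:* a path $\hat\lambda$ and an object.
> 1. If $d=1$, put $g=0$ and $H=C$. If $d=2$, compute $g$ by (6) and put $H=c_1\sqrt N$.
> 2. Run the stages (8), (9), and round the result to $\tilde\lambda$.
> 3. Compute $\hat\lambda$ by (12).
> 4. Solve the quadratic problem (1) for the forms $U_k$, with $\lambda=\hat\lambda$ and any desired $\mu$.

**Theorem 9.** *Fix $\eta>0$, and let $\varepsilon$ be small enough in terms of $\kappa$ and $\eta$. Assume (3) and*

$$\theta\ge(4+\eta)\frac{\log N}N\quad\text{if }d=1,\qquad\qquad\theta\ge\frac{\log N}{\sqrt N}\quad\text{if }d=2 .$$

*Then, for every path and every $(s,\kappa)$-object, Algorithm 1 returns $\hat\lambda=\lambda$ with high probability. It uses $O(MN\log M)$ arithmetic operations and does not need to know $s$, $\rho$ or $\sigma$.*

*Proof.* Step 1 gives an $H$-guide with high probability, by Lemma 6 if $d=2$. In both dimensions $N\theta/H\ge c\log N$ and $(HN)^{1/d}=O(N)$. Lemmas 7 and 8 now apply in turn.

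The correlations in (6) and (12) take $O(N)$ fast Fourier transforms. The sums with omitted indices in (8) and (12) are obtained by subtraction from the full sums. Since the cubes are disjoint, step 2 costs $O(MN)$. Step 4 consists of $M$ tridiagonal systems of size $N$. ∎

Theorems 3 and 9 show that for $d=1$ the sharp threshold is $4\log N/N$, with or without a restriction on the runtime.

**Remark 10.** Theorem 9 also holds for every deterministic rigid object $U_k=u$ with $s/M\le|\hat u(\omega)|^2\le\kappa s/M$, such as a single spike. Frequencies are still independent, and (4) and (10) hold with $\rho=1$ and $\sigma=|\hat u|^2$. Each quadratic form gains the linear Gaussian term $2\langle\mathbf A\,\mathbb E\mathbf D,\mathbf Z\rangle$. Our matrices $\mathbf A$ do not couple different frequencies, so this term has variance at most $4\|\mathbf A\|_F^2\,\kappa Ns/M$. It is absorbed by the factor $1+o(1)$ in Lemma 1.

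## 5. Video data: the computational gap

For $d=2$ and $\log N/N\ll\theta\ll1/\sqrt N$, ORKA recovers the path in exponential time, while Theorem 9 does not apply. We now prove a lower bound for this range. Throughout the section, $d=2$ and the object is rigid and white.

### 5.1 A testing problem

We need a random path that is hard to predict at every time scale up to $\sqrt N$. Let $L$ be the least integer with $b=L2^{L-1}\ge\sqrt N$. Then $b\le4\sqrt N$ and $L\asymp\log N$. The $a$-th *block* consists of the measurements $D_k$ and the steps $\lambda_{k+1}-\lambda_k$ with $(a-1)b<k\le ab$.

The two coordinates of the path are generated independently, as follows. Give step $k$ the level $k\bmod L$. Cut the steps of level $i$, in their order, into groups of $2^i$. For each group choose an independent uniform *count* in $\{0,\dots,2^i\}$. Set that many initial steps of the group to $1$, and the others to $0$. Every group lies within one block, so the steps of different blocks are independent. The resulting path has Lipschitz constant $1$.

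Let $P$ be the law of the data for this path. Let $Q_a$ be the marginal law of the measurements in block $a$, and put $Q=\bigotimes_aQ_a$. Under $Q$, the object is replaced by an independent one after every $b$ measurements.

**Lemma 11.** *Let $N\theta\to\infty$. If a path-valued estimator $\hat\lambda$ is correct with high probability under $P$, then the test $\tau(\hat\lambda)\ge sN^2/4$ distinguishes $P$ from $Q$ with vanishing error.*

*Proof.* Condition on $\lambda$. Each form $\tau(\nu)$ has $\|\mathbf A\|_F\le N\sqrt M$ and $\|\mathbf A\|\le N$, and there are $e^{O(N)}$ paths. Under either law, Lemma 1 shows that with high probability all $\tau(\nu)$ are within $O(N^{3/2}\sqrt M)=o(sN^2)$ of their means. Under $P$ the mean of $\tau(\lambda)$ is $s\binom N2$. Under $Q$ all means are at most $sNb$. ∎

The power of polynomials of degree $R$ in this problem is measured by

$$\mathrm{Adv}_R=\sup_{\deg f\le R}\frac{\mathbb E_Pf}{\sqrt{\mathbb E_Qf^2}} .$$

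The statement $\mathrm{Adv}_R\to1$ means that $|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\mathrm{Var}_Qf}$ uniformly over these polynomials. We prove it under the assumptions

$$M\ge N^3,\qquad R\le N,\qquad\theta\,(R+\sqrt N)\log^5N\to0 . \tag{13}$$

Appending measurements cannot decrease $\mathrm{Adv}_R$. We may therefore assume that $b$ divides $N$, if we use only $M\ge N^3/2$.

Let $\lambda'$ be an independent copy of $\lambda$, and put $\delta=\lambda-\lambda'$. For an interval $I$ of steps, let $\delta(I)$ be the increment of $\delta$ over $I$. Let $W_a$ count the pairs $j<k$ in block $a$ with $\delta_j=\delta_k$. Let $W$ count such pairs with $j$ and $k$ in different blocks. Put $z=128\theta$.

**Lemma 12.** *Fix $\lambda'$. For disjoint intervals $I_i$ of $1\le h_i<4b$ steps and arbitrary $y_i$,*

$$\Pr\{\delta(I_i)=y_i\text{ for all }i\}\le\prod_i\min\{1,16L^2/h_i^2\}. \tag{14}$$

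*Moreover, under (13) and for large $N$, we have $\mathbb E_\lambda\exp(zW_a\log N)\le9/8$.*

*Proof.* An interval of $h$ steps contains $\lfloor h/L\rfloor$ consecutive steps of each level. If $2L\le h<4b$, take the largest $n$ with $2^{n+1}\le\lfloor h/L\rfloor$. Then $n<L$, the interval contains a whole group of level $n$, and $2^n>h/(4L)$.

Choose one such group in each interval with $h_i\ge2L$ and in each coordinate, and condition on all other counts. Each chosen count must then take one prescribed value. This gives (14).

Let $N_j$ count the later indices $k$ in the block of $j$ with $\delta_k=\delta_j$. Summing (14) over the gaps between $r$ such indices gives $\mathbb E\binom{N_j}r\le(32L^2)^r$. With $\zeta=z\log N$, convexity yields

$$\mathbb Ee^{\zeta W_a}\le\max_j\mathbb Ee^{\zeta bN_j}\le\sum_{r\ge0}\big(32L^2(e^{\zeta b}-1)\big)^r .$$

This tends to $1$, because $\zeta bL^2\to0$. ∎

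Define

$$\psi_a=e^{zW_a},\qquad\psi_a^\circ=\psi_a-\mathbb E_\lambda\psi_a-\mathbb E_{\lambda'}\psi_a+\mathbb E\psi_a,\qquad\phi_a=1+2\psi^\circ_a .$$

All three means lie in $[1,9/8]$, and $\psi_a\ge1$. Hence

$$\mathbb E\phi_a=1,\qquad\tfrac12\le\tfrac12\psi_a\le\phi_a\le2\psi_a . \tag{15}$$

Thus $\prod_a\phi_a$ is the density of a new law of the pair $(\lambda,\lambda')$, under which the steps of different blocks remain independent. We call it the *tilted law*, and write $\widetilde{\Pr}$ and $\widetilde{\mathbb E}$ for it.

### 5.2 Reduction to intersections of two paths

The law $Q$ is not Gaussian, and we have no explicit orthogonal polynomials for it. We compare it with a Gaussian law one block at a time. The tilt will absorb the loss in this comparison.

Divide the data by $\sqrt{1+s/M}$. Given $\lambda$, its covariance under $P$ is then $\mathbf I+\alpha\mathbf A_\lambda$, where $\alpha=s/(M+s)$. The $(j,k)$ submatrix of $\mathbf A_\lambda$ is $J^{\lambda_j-\lambda_k}$ for $j\ne k$, and zero for $j=k$.

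Let $\Gamma$ be the standard Gaussian measure. The Ornstein–Uhlenbeck operator $\mathcal T_r$ multiplies Hermite polynomials of degree $n$ by $r^n$. We use the following cases of hypercontractivity [21] and reverse hypercontractivity [22]. The norms are taken under $\Gamma$, and $f$ is positive in the second inequality.

$$\|\mathcal T_{1/\sqrt2}f\|_2\le\|f\|_{3/2},\qquad\|\mathcal T_{1/\sqrt8}f\|_{-3}\ge\|f\|_{1/2}. \tag{16}$$

**Lemma 13.** *Assume (13). If a polynomial $f$ depends only on a set $T$ of blocks, then $\|\mathcal T_{1/\sqrt2}f\|_2^2\le2^{|T|}\,\mathbb E_Qf^2$.*

*Proof.* Inequalities between positive semidefinite forms are preserved by tensor products. It therefore suffices to treat one block, to which we restrict all matrices.

Let $\ell=dQ_a/d\Gamma$, and let $\ell'$ be the same density with $8\alpha$ in place of $\alpha$. It is well defined because $\alpha b\to0$, and $\ell=\mathcal T_{1/\sqrt8}\ell'$. Gaussian integration gives

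$$\|\ell'\|_2^2=\mathbb E\det(\mathbf I-64\alpha^2\mathbf A_\lambda\mathbf A_{\lambda'})^{-1/2}=\mathbb E\exp\sum_{r\ge1}\frac{(8\alpha)^{2r}}{2r}\operatorname{tr}\big((\mathbf A_\lambda\mathbf A_{\lambda'})^r\big).$$

All entries are nonnegative, so adding $\mathbf I$ to both matrices increases the traces. The new matrices are positive semidefinite with norm $b$, and their product has trace $M(b+2W_a)$. The $r$-th trace is thus at most $b^{2r-2}M(b+2W_a)$. Since $\alpha^2M\le\theta$, Lemma 12 gives

$$\|\ell'\|_2^2\le\mathbb Ee^{z(b/2+W_a)}\le2 .$$

Hölder's inequality $1=\|\ell'\|_1\le\|\ell'\|_{1/2}^{1/3}\|\ell'\|_2^{2/3}$ now gives $\|\ell'\|_{1/2}\ge1/2$. By (16), $\|1/\ell\|_3\le2$. Using (16) and Hölder's inequality once more,

$$\|\mathcal T_{1/\sqrt2}f\|_2^2\le\|f\|_{3/2}^2\le\|1/\ell\|_3\,\mathbb E_\Gamma(f^2\ell)\le2\,\mathbb E_{Q_a}f^2 .\qquad∎$$

On polynomials we use the *Fock norm* $\|\cdot\|_*$. Distinct monomials are orthogonal in it, and a monomial with exponents $n_1,n_2,\dots$ has squared norm $\prod_in_i!$. Equivalently, the inner product of two monomials counts the bijections between their factors that match equal variables.

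Introduce a variable $t_k(x)$ for each sample. Introduce also a variable $X_{jk}(y)$ for each $j<k$ and $y\in\{0,\dots,N-1\}^2$. For a polynomial $F$ in the variables $X$, let $F(\mathcal G)$ be the result of substituting

$$\mathcal G_{jk}(y)=\sum_xt_j(x)t_k(x+y)$$

for $X_{jk}(y)$. The next lemma allows us to treat these correlations as independent variables.

**Lemma 14.** *Let $F$ be homogeneous of degree $n\le N/2$, and let $M\ge N^3/2$. Then $\|F(\mathcal G)\|_*^2\le(6M)^n\|F\|_*^2$.*

*Proof.* Write $F=\sum_e\varphi(e)\prod_{i\le n}X_{j_ik_i}(y_i)$, where $e=((j_i,k_i,y_i))_{i\le n}$ and $\varphi$ is symmetric. Then $\|F\|_*^2=n!\|\varphi\|_2^2$, and

$$\|F(\mathcal G)\|_*^2=\sum_{\pi\in S_{2n}}\sum_{e,e'}\varphi(e)\varphi(e')\mathbf K_\pi(e,e').$$

Here $\mathbf K_\pi(e,e')$ counts the choices of $(x_i)$ and $(x_i')$ for which $\pi$ matches every factor of $\prod_it_{j_i}(x_i)t_{k_i}(x_i+y_i)$ with an equal factor of the primed product.

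The $2n$ factors come in $n$ pairs, and $\pi$ transports the primed pairs to a second pairing of them. Suppose the union of the two pairings has $r$ cycles. For fixed $e$, the points $x_i$ determine $e'$ and the points $x_i'$. In each cycle there are $M$ choices for the first point. There are at most $N^2$ choices for each further point, since there are only $N^2$ lags.

Thus the row sums of $\mathbf K_\pi$ are at most $M^rN^{2(n-r)}$, and so are the column sums. This number therefore bounds $\|\mathbf K_\pi\|$.

Each second pairing arises from $2^nn!$ bijections. The sum of $M^rN^{2(n-r)}$ over all second pairings is $\prod_{i=0}^{n-1}(M+2iN^2)$. Indeed, a given factor is either joined to its own partner, which closes a cycle, or to one of the $2(n-1)$ others, which merges two pairs into one. The product is at most $(3M)^n$, and the claim follows. ∎

**Corollary 15.** *Under (13),*

$$\mathrm{Adv}_R^2\le\sum_{n=0}^R\frac{(16z)^n}{n!}\,\widetilde{\mathbb E}W^n .$$

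*Proof.* Let $\deg f\le R$, and let $f=\sum_Tf_T$ be its Hoeffding decomposition under the product measure $Q$. The polynomial $f_T$ has degree at most $R$ and depends only on the blocks in $T$. It has mean zero in each of these blocks, and $\mathbb E_Qf^2=\sum_T\mathbb E_Qf_T^2$.

Denote marginals by subscripts, and define the signed measure

$$\chi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P_{T'}\otimes Q_{T\setminus T'} .$$

Then $\mathbb E_Pf_T=\int f_T\,d\chi_T$, because all terms with $T'\ne T$ vanish.

Let $t$ and $\mathbf D$ denote the vectors of all variables and all samples. The Hermite moments of a measure $\chi$ have the generating function $\int e^{\langle t,\mathbf D\rangle-\langle t,t\rangle/2}d\chi(\mathbf D)$. For $\mathcal N(0,\mathbf I+\alpha\mathbf A_\lambda)$ it equals $\exp(\alpha\sum_{j<k}\mathcal G_{jk}(\lambda_k-\lambda_j))$. For $\chi_T$ it therefore equals $F_T(\alpha\mathcal G)$, for a power series $F_T$ that we now write down.

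Let $E_a=\exp\sum X_{jk}(\lambda_k-\lambda_j)$, where the sum runs over the pairs $j<k$ in block $a$. Let $\mathcal E$ denote a multiset of pairs $j<k$ whose two indices lie in different blocks. Write $S(\mathcal E)$ for the set of blocks that it touches, and $\mathcal E!$ for the product of the factorials of its multiplicities. Expanding the exponential in these pairs and summing over $T'$ gives $F_T=\sum_{\mathcal E:\,S(\mathcal E)\subseteq T}F_{T,\mathcal E}$, where

$$F_{T,\mathcal E}=\frac1{\mathcal E!}\,\mathbb E_\lambda\Big[\prod_{(j,k)\in\mathcal E}X_{jk}(\lambda_k-\lambda_j)\prod_{a\in S(\mathcal E)}E_a\prod_{a\in T\setminus S(\mathcal E)}(E_a-\mathbb E_\lambda E_a)\Big].$$

Let $F^{(n)}$ be the part of degree $n$ of a series $F$, and put $\|F\|_z^2=\sum_nz^n\|F^{(n)}\|_*^2$. The Cauchy–Schwarz inequality in the Hermite basis gives

$$(\mathbb E_Pf_T)^2\le\|\mathcal T_{1/\sqrt2}f_T\|_2^2\sum_{2n\le R}(4\alpha^2)^n\|F_T^{(n)}(\mathcal G)\|_*^2\le2^{|T|}\,\mathbb E_Qf_T^2\sum_{|\mathcal E|\le R}\|F_{T,\mathcal E}\|_z^2 .$$

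The second inequality uses Lemmas 13 and 14, the bound $24\alpha^2M\le z$, and the orthogonality of the terms with different $\mathcal E$. Summing over $T$ with the Cauchy–Schwarz inequality, we get

$$\mathrm{Adv}_R^2\le\sum_{|\mathcal E|\le R}\ \sum_{T\supseteq S(\mathcal E)}2^{|T|}\|F_{T,\mathcal E}\|_z^2 .$$

The inner product factorizes over disjoint sets of variables, and $\langle E_a(\lambda),E_a(\lambda')\rangle_z=\psi_a$. Let $1_{\mathcal E}$ indicate that $\delta_j=\delta_k$ for all pairs in $\mathcal E$. Then, with $S=S(\mathcal E)$,

$$\|F_{T,\mathcal E}\|_z^2=\frac{z^{|\mathcal E|}}{\mathcal E!}\,\mathbb E\Big[1_{\mathcal E}\prod_{a\in S}\psi_a\prod_{a\in T\setminus S}\psi_a^\circ\Big].$$

The weighted sum over $T$ turns the two products into $\prod_{a\in S}2\psi_a\prod_{a\notin S}\phi_a$. By (15) and $|S|\le2|\mathcal E|$, this is at most $16^{|\mathcal E|}\prod_a\phi_a$. Finally, $\sum_{|\mathcal E|=n}1_{\mathcal E}/\mathcal E!=W^n/n!$. ∎

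### 5.3 The lower bound

It remains to bound the moments of $W$. We use the classical dyadic decomposition of self-intersections into intersections of independent pieces, see [23].

**Theorem 16.** *Let $d=2$, $M\ge N^3$ and $R\le N$. If $\theta(R+\sqrt N)\log^5N\to0$, then $\mathrm{Adv}_R\to1$.*

*Proof.* **Step 1: increments under the tilted law.** Put $p(0)=1$ and $p(h)=cL^2/(h\min\{h,b\})$ for $h\ge1$. We claim that, for disjoint intervals $I_i$ of any lengths $h_i$,

$$\widetilde{\Pr}\{\delta(I_i)=y_i\text{ for all }i\}\le\prod_ip(h_i). \tag{17}$$

Suppose first that there are $r$ intervals, all shorter than $4b$. They meet at most $5r$ blocks. By Lemma 12 and (15), each $\phi_a$ has $L^{\log N}$-norm at most $3$. By Hölder's inequality, the left side of (17) is at most $3^{5r}$ times the right side of (14) raised to the power $1-1/\log N$. Each factor in (14) is at least $N^{-2}$, so this power enlarges it by at most $e^2$. This proves (17) for short intervals.

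An interval with $h\ge4b$ steps contains $l\ge h/(2b)$ whole blocks, which meet no other interval. We condition on all remaining blocks. It then suffices to show that the increment over $l$ whole blocks has point probabilities at most $cL^2/(lb^2)$.

Since $\phi_a\ge1/2$, the tilted law of a block is an equal mixture of the original law and a law with density at most $2\phi_a$. Suppose that $l'$ of the blocks follow the original law. If $l'\ge1$, condition on everything except their counts of level $L-1$ in $\lambda$. These counts are uniform on $b/L+1$ values. A sum of $l'$ independent variables that are uniform on $q\ge2$ consecutive integers has point probabilities at most $c/(q\sqrt{l'})$, see [24]. The two coordinates together give the bound $cL^2/(l'b^2)$.

If $l'=0$, the short case applied to a single block gives $cL^2/b^2$. Since $l'$ is binomial, $\mathbb E(l'+1)^{-1}\le2/l$. This completes the proof of (17).

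**Step 2: two adjacent pieces.** Let $I$ and $I'$ be adjacent runs of blocks, each with at most $h$ measurements. Let $o$ be the first index of the later run $I'$. Let $W(I,I')$ count the pairs $j\in I$, $k\in I'$ with $\delta_j=\delta_k$. The families $(\delta_j-\delta_o)_{j\in I}$ and $(\delta_k-\delta_o)_{k\in I'}$ are independent under the tilted law.

By the Cauchy–Schwarz inequality, the probability that two independent vectors coincide is at most the geometric mean of their largest point probabilities. Expand $W(I,I')^r$, sort the $r$ indices on each side by their distance from $o$, and apply (17). For $r\ge1$ this gives

$$\widetilde{\mathbb E}W(I,I')^r\le\Big(r!\sum_{h_1+\dots+h_r\le h}\prod_i\sqrt{p(h_i)}\Big)^2\le(r!)^2e^{2r}\Big(\sum_{u\ge0}e^{-ru/h}\sqrt{p(u)}\Big)^{2r}.$$

The last sum is at most $cL(L+\sqrt{h/(rb)})$. Hence, for all $r\le n$,

$$\widetilde{\mathbb E}W(I,I')^r\le r!\,\big(cL^4(n+h/b)\big)^r . \tag{18}$$

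**Step 3: summation.** For each $h=2^ib<N$, cut the measurements into consecutive runs of length $h$, the last one possibly shorter. Pair the first run with the second, the third with the fourth, and so on. Let $W^{(h)}$ be the sum of $W(I,I')$ over these $q\le N/h$ pairs. Any two indices in different blocks are separated by exactly one such pair. So $W=\sum_hW^{(h)}$, with $O(L)$ terms.

The summands of $W^{(h)}$ are independent. By (18) and the multinomial theorem,

$$\widetilde{\mathbb E}(W^{(h)})^n\le n!\binom{n+q-1}n\big(cL^4(n+h/b)\big)^n\le\big(cL^4(n+h/b)(n+N/h)\big)^n .$$

Since $\sqrt N\le b\le h\le N$, we have $(n+h/b)(n+N/h)\le3n(n+\sqrt N)$ for $n\ge1$. Minkowski's inequality gives

$$\widetilde{\mathbb E}W^n\le\big(cL^5n(n+\sqrt N)\big)^n .$$

Inserting this into Corollary 15 and using $n!\ge(n/e)^n$, we obtain

$$1\le\mathrm{Adv}_R^2\le1+\sum_{n\ge1}\big(c\,\theta L^5(R+\sqrt N)\big)^n\to1 .\qquad∎$$

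**Remark 17.** Let $\theta=N^{-\beta}$. For $0<\beta<1/2$, Theorem 9 recovers the path in almost linear time. For $1/2<\beta<1$, Theorem 16 excludes all degrees up to $N^\beta/\log^6N$, while ORKA succeeds with $K=O(N^\beta\log N)$.

Theorem 16 is an unconditional statement about polynomials. The usual low-degree heuristic identifies degree $R$ with runtime $e^R$, up to logarithmic factors in the exponent [15, 16]. Under this heuristic, Lemma 11 shows that the cost of tracking jumps from almost linear to $\exp(N^{1/2+o(1)})$ at $\beta=1/2$, and that ORKA has the optimal exponent from there on. The heuristic is known to fail for some problems [25], and we do not claim a lower bound for all algorithms.

## 6. Conclusion

The cost of tracking a faint unknown object depends on the dimension of the measurements. For traces, the Lipschitz condition allows exact recovery in almost linear time, down to the sharp limit for arbitrary methods. For videos, almost linear time suffices down to $\theta\approx N^{-1/2}$. Polynomial tests meet a barrier at the same point, and their required degree beyond it is at least about the window that ORKA needs.

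Our results concern the movement of a single broadband object whose forms stay correlated over the $N$ measurements. In the range (3) the movement is recovered exactly, even though the individual samples of the object cannot yet be estimated accurately. The refinement relies on low frequencies, so band-pass objects may have different thresholds. Several overlapping objects, the logarithmic factors for $d=2$, and a hardness proof by reduction remain open.
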